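# THE SMOOTHED COMPLEXITY OF DESCENT FROM A WORST STARTING POINT IN LINEAR EQUILIBRIUM CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study descent methods for linear equilibrium constrained problems whose data are perturbed by independent Gaussian noise of standard deviation $\sigma$. The starting point is chosen after the noise. We construct linear bilevel programs with $N$ constraints and bounded data that stay hard when all data are perturbed with $\sigma\le N^{-4}$. With probability at least $0.99$ there is a feasible point from which every polygonal descent path to a local minimizer has $2^{\Omega(N^{1/3})}$ segments. If only costs and right-hand sides are perturbed, a second family gives $2^{\Omega(\sqrt N)}$. For bilevel programs we prove an upper bound $\exp(O(\sqrt{N\log N}))$ for vertex descent in both models, provided that the data, $1/\sigma$ and the total decrease are polynomially bounded. The exponent $1/2$ is therefore exact in the second model. The technique also shows that Bland's simplex rule, started at a worst vertex, can need $2^{\Omega(N^{1/3})}$ pivots after all coefficients are perturbed.

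**KEYWORDS.** Equilibrium constraints, bilevel programs, local minimizers, descent methods, genericity, smoothed analysis, simplex method.

## 1. INTRODUCTION

A *linear equilibrium constrained optimization problem* (ECOP) minimizes a linear function over the solutions of a parametric affine variational inequality. With $z=(x,y)\in\mathbb R^{n+m}$ and $K(x)=\{v\in\mathbb R^m: B(x,v)\le\beta\}$, it reads

$$
\begin{array}{ll}
\min\limits_{z} & c\cdot z\\
\text{s.t.} & Az\le\alpha,\quad y\in K(x),\\
& (v-y)\cdot(Cz+\gamma)\ge0\quad\forall v\in K(x).
\end{array}\tag{1.1}
$$

We write $\mathcal F$ for the feasible set and $N$ for the total number of rows of $A$ and $B$. For $C=0$, problem (1.1) is a *linear bilevel program* with leader variables $x$ and follower variables $y$.

The set $\mathcal F$ is a finite union of polyhedra, called *pieces*. A descent method repeatedly moves to a better point in a piece that contains the current point (see [16], and [7], [9] for methods that work with complementarity pieces). Birbil, Bouza, Frenk and Still [3] determined the generic structure of $\mathcal F$ and proposed it as the basis for efficient methods of this kind. Worst-case hardness results for local minimizers [14] leave open whether such methods are fast once the data are in general position.

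Smoothed analysis [15] makes this question quantitative. In a *full perturbation*, independent $\mathcal N(0,\sigma^2)$ variables are added to all entries of the data, including the zeros. If we wish to stay within bilevel programs, we keep $C=0$. In a *vector perturbation*, only $c,\alpha,\beta,\gamma$ are perturbed. As is customary for local search [1], [6], we count steps from the worst starting point of the perturbed problem. In this sense the flip method for maximum cut is polynomial when all weights of the complete graph are perturbed [1].

We show that linear ECOPs behave differently. There are problems with bounded data for which, after a full perturbation with $\sigma\le N^{-4}$, *every* descent method needs $2^{\Omega(N^{1/3})}$ steps from a suitable start (Theorem 1). This holds with any prescribed probability below one. Hence no worst-start bound polynomial in $N$ and $1/\sigma$ is possible. The earlier superpolynomial smoothed lower bounds known to us, such as [4] and [12], preserve the sparsity pattern of the instance. A full perturbation destroys that pattern.

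Our construction therefore contains exponentially many copies of a small hard problem, placed in nearly orthogonal directions. In one copy the relevant noise almost vanishes, and there the hard problem survives. The cancellation rests on a second moment argument familiar from number partitioning and vector balancing [10], [17]. Random subset sums are used in a related way for pruning neural networks in [13]. The small problem is a variant of Nesterov's nonsmooth Chebyshev–Rosenbrock function (see [8]).

Section 2 proves the cancellation lemma. Section 3 introduces the hard problems and describes their feasible sets. Section 4 contains the lower bounds, including one for the simplex method, and Section 5 gives an upper bound. Standard estimates are collected in Appendix A. Unmarked norms are Euclidean norms or the corresponding operator norms.

## 2. CANCELLATION OF GAUSSIAN PERTURBATIONS

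In this section we show that a large family of nearly orthogonal subspaces contains one that is almost orthogonal to several Gaussian vectors.

Fix an integer $a\ge100$, and let

$$1\le h\le3k,\qquad G=ahk,\qquad N\ge kG,\qquad 0<\sigma\le N^{-4}.\tag{2.1}$$

Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $k\to\infty$ with $a$ fixed. Consider a space whose coordinates include $u_j$ and $t_{jl}$ for $1\le j\le k$, $1\le l\le G$. For a *sign matrix* $S\in\{-1,1\}^{k\times G}$, define a matrix $\overline W_S$ with $k$ columns. Its $j$-th column has entry $1$ at $u_j$, entries $S_{jl}$ at $t_{jl}$, and zeros elsewhere.

**Lemma 1.** *Let fixed matrices $W_S$ satisfy $\|W_S-\overline W_S\|\le N^{-3}\sqrt G$ for all $S$. Let $g_1,\dots,g_h$ be independent Gaussian vectors with covariance $\sigma^2I$ and means of norm at most $5\sigma/N$. Then, with probability at least $1-O(1/a)-o(1)$, there is a sign matrix $S$ such that*

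$$\|W_S^Tg_i\|_\infty\le8^{-k},\qquad i=1,\dots,h.\tag{2.2}$$

*Proof.* Put $\varepsilon=8^{-k}$ and $V_S=W_S/\sqrt{G+1}$. Let $\mathcal A_S$ be the event that all entries of the vectors $V_S^Tg_i/\sigma$ lie in $[-\varepsilon,\varepsilon]$. It implies (2.2), because $\sigma\sqrt{G+1}\le1$. Let $Z$ count the events $\mathcal A_S$ that occur.

For sign matrices $S,S'$ define

$$\rho_j=\frac{1+\sum_lS_{jl}S'_{jl}}{G+1}.$$

Then

$$\|V_S^TV_{S'}-\operatorname{diag}(\rho_1,\dots,\rho_k)\|=O(N^{-3}).\tag{2.3}$$

Put $P=(2\varepsilon/\sqrt{2\pi})^h$, so that $P\ge e^{-3hk}$. By (2.3) with $S'=S$, each vector $V_S^Tg_i/\sigma$ has covariance $I+O(N^{-3})$. Its mean has norm $O(1/N)$. We bound its density from below on $[-\varepsilon,\varepsilon]^k$ and use $hk\le N$. This gives, uniformly in $S$,

$$\mathbb P(\mathcal A_S)\ge(1-o(1))P^k.\tag{2.4}$$

For a pair $S,S'$, let $J=\{j:|\rho_j|\le1/2\}$. Consider all coordinates of $V_S^Tg_i/\sigma$ together with the coordinates $J$ of $V_{S'}^Tg_i/\sigma$. By (2.3), their covariance is within $O(N^{-3})$ of a block diagonal matrix with blocks

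$$\begin{pmatrix}1&\rho_j\\ \rho_j&1\end{pmatrix}\quad(j\in J),\qquad(1)\quad(j\notin J).$$

These blocks have eigenvalues at least $1/2$. The determinant of the covariance is therefore at least $(1-O(N^{-3}))^{2k}\prod_{j\in J}(1-\rho_j^2)$. Bounding each density by its maximum, we obtain

$$\mathbb P(\mathcal A_S\cap\mathcal A_{S'})\le(1+o(1))P^{2k}\prod_{j=1}^k\psi(\rho_j),\tag{2.5}$$

where $\psi(\rho)=(1-\rho^2)^{-h/2}$ for $|\rho|\le1/2$, and $\psi(\rho)=1/P$ otherwise.

Now choose $S,S'$ independently and uniformly. The $\rho_j$ are then independent copies of $\rho=(1+X)/(G+1)$, where $X$ is a sum of $G$ independent signs. For $|\rho|\le1/2$ we have

$$\psi(\rho)\le e^{h\rho^2}\le e^{2h(1+X^2)/G^2}.$$

Moreover, $|\rho|>1/2$ implies $|X|\ge G/3$. By (A.1),

$$\mathbb E\psi(\rho)\le e^{2h/G^2}(1-4h/G)^{-1/2}+2e^{3hk-G/18}\le1+O\!\left(\frac1{ak}\right)+2e^{-2k}.$$

Together with (2.4) and (2.5), this yields

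$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le(1+o(1))\,(\mathbb E\psi(\rho))^k\le1+O(1/a)+o(1).$$

The result follows from $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. □

## 3. STRUCTURE OF THE FEASIBLE SET

We now construct a bilevel program without upper level constraints and describe its feasible set after perturbation. Throughout, $L$ is a sufficiently large integer.

**The variables.** Each follower variable $y_\nu$ is assigned two affine functions $\ell_\nu^+,\ell_\nu^-$, and contributes the two lower level constraints

$$\bar s_\nu^\pm(z):=y_\nu-\ell_\nu^\pm(z)\ge0.$$

There are no other constraints. The follower variables come in five layers. The first three layers use leader variables $x_1,\dots,x_L$, and the index $i$ below runs from $1$ to $L-1$.

| Layer | $y_\nu$ | $\ell_\nu^+$ | $\ell_\nu^-$ |
|---|---|---|---|
| 1 | $\zeta_0$ | $2-x_1$ | $x_1-2$ |
| 1 | $\xi_i$ | $x_i$ | $-x_i$ |
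| 2 | $\eta_i$ | $2-4\xi_i$ | $-2$ |
| 3 | $\zeta_i$ | $x_{i+1}-\eta_i$ | $\eta_i-x_{i+1}$ |

We call these $k=4L-2$ leader and follower variables the *core variables* and list them as $u_1,\dots,u_k$. The $6L-4$ constraints introduced so far are the *core constraints*.

Take $h=6L-3$ for full perturbations and $h=1$ for vector perturbations, and put $G=ahk$. For $j\le k$ and $l\le G$ we add a leader variable $t_{jl}$ and two follower variables.

| Layer | $y_\nu$ | $\ell_\nu^+$ | $\ell_\nu^-$ |
|---|---|---|---|
| 4 | $r_{jl}$ | $t_{jl}-u_j-16$ | $-t_{jl}-u_j-16$ |
| 5 | $w_{jl}$ | $r_{jl}$ | $-r_{jl}$ |

These are the *tuning variables* and *tuning constraints*. Altogether,

$$N=6L-4+4kG,\qquad n+m=k+3kG<N.$$

Thus $N=\Theta(aL^3)$ for full perturbations and $N=\Theta(aL^2)$ for vector perturbations.

**The objectives.** The follower's cost of $y_\nu$ is $\bar\gamma_\nu=32^{-s}$ in layers $s=1,2,3$, and $\bar\gamma_\nu=32^{-s}/N$ in layers $s=4,5$. The leader minimizes $\theta\Phi$, where

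$$\theta=N^{-2},\qquad\Phi(z)=\frac{\zeta_0}{16}+\sum_{i=1}^{L-1}\zeta_i+\sum_{j,l}w_{jl}.\tag{3.1}$$

All data lie in $[-16,16]$.

The construction is designed so that $y_\nu=\max\{\ell_\nu^+,\ell_\nu^-\}$. The leader then wants $x_1=2$ and $x_{i+1}=\varphi(x_i)$, where

$$\varphi(s)=\max\{2-4|s|,-2\}.$$

The leader also wants $t_{jl}=\pm(u_j+16)$, with either sign.

**The perturbed problem.** Let $0<\sigma\le N^{-4}$. From now on $c,\gamma,C,\mathcal F$ and the slacks $s_\nu^\pm$ refer to the perturbed problem. By (A.2), the following holds with probability $1-o(1)$:

$$\text{the perturbations of }(B,\beta),\ c,\ \gamma\text{ each have norm at most }5\sigma\sqrt N,\quad\text{and }\|C\|\le N^{-3}.\tag{3.2}$$

On the box $D=\{z:\|z\|_\infty\le30\}$, condition (3.2) gives

$$s_\nu^\pm(z)=\bar s_\nu^\pm(z)+O(N^{-3}),\qquad c\cdot z=\theta\Phi(z)+O(N^{-3}).\tag{3.3}$$

**Lemma 2.** *Assume (3.2). A point $z\in D$ is feasible if and only if $\min\{s_\nu^+(z),s_\nu^-(z)\}=0$ for every $\nu$.*

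*Proof.* Feasibility means that all slacks are nonnegative and

$$Cz+\gamma=\sum_\nu\left(\lambda_\nu^+\nabla_ys_\nu^++\lambda_\nu^-\nabla_ys_\nu^-\right)$$

with nonnegative multipliers complementary to the slacks. Write the right-hand side as $\sum_\nu\Lambda_\nu b_\nu$, where $\Lambda_\nu=\lambda_\nu^++\lambda_\nu^-$ and $b_\nu$ is a convex combination of the two gradients.

Fix any such convex combinations and regard the $\Lambda_\nu$ as real unknowns. Divide the $\nu$-th equation by $\bar\gamma_\nu$ and put $X_\nu=\Lambda_\nu/\bar\gamma_\nu$. The system becomes

$$X=\mathbf 1+o(1)+TX,$$

where the term $o(1)$ is measured in the maximum norm. Here we used $\bar\gamma_\nu\ge32^{-5}/N$ and $\|Cz\|=O(N^{-5/2})$.

Consider the absolute row sums of $T$. Each follower variable occurs in the functions $\ell^\pm$ of at most one variable in the next layer, with coefficient at most $4$, apart from the occurrences of a core variable in $G$ variables $r_{jl}$. These two kinds of occurrence contribute at most $4/32$ and $1/32$, respectively. The noise contributes $O(N\cdot N^{-7/2}\cdot N)=o(1)$. Hence the system has a unique solution, and $\|X-\mathbf 1\|_\infty<1/2$.

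If $z$ is feasible, it follows that every $\Lambda_\nu$ is positive. So one slack of each pair vanishes. Conversely, if all the minima vanish, take for $b_\nu$ the gradient of a vanishing slack. The solution above supplies positive multipliers. □

Next we examine the set

$$R=\{z\in\mathcal F\cap D:\ c\cdot z\le0.6\,\theta\}.$$

**Lemma 3.** *Assume (3.2). Then the following statements hold.*

1. *Every $z\in R$ lies in the interior of $D$, and satisfies $|t_{jl}|\ge3$ and $|x_{i+1}-\varphi(x_i)|\le1$ for all indices.*
2. *For every sign matrix $S$ there is a point $z_0\in R$ with $x_1=-2$, $\operatorname{sign}t_{jl}=S_{jl}$, and $c\cdot z_0=(1/4+o(1))\theta$.*

*Proof.* Let $z\in R$. By Lemma 2 and (3.3), the following identities hold up to errors $O(N^{-3})$:

$$\zeta_0=|x_1-2|,\quad\xi_i=|x_i|,\quad\eta_i=\varphi(x_i),\quad\zeta_i=|x_{i+1}-\varphi(x_i)|,$$

$$r_{jl}=|t_{jl}|-u_j-16,\qquad w_{jl}=|r_{jl}|.$$

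In particular, each of the at most $N$ terms of $\Phi(z)$ is at least $-O(N^{-3})$. Their sum is at most $0.6+o(1)$, so each term is at most $0.6+o(1)$. Since $|\varphi|\le2$, we obtain $|u_j|\le12$, $|r_{jl}|\le1$ and $3\le|t_{jl}|\le29$. This proves the first statement.

For the second, start in the unperturbed problem. Set all $x_i=-2$ and $t_{jl}=S_{jl}(u_j+16)$, and give every follower variable the value $\max\{\ell_\nu^+,\ell_\nu^-\}$. At this point $\Phi=1/4$. Keep its leader variables fixed.

Let $\pi$ range over the cube of vectors whose entries obey the error bound for the slacks in (3.3). Solve

$$y_\nu=\max_\pm\{\ell_\nu^\pm(z)-\pi_\nu^\pm\}$$

layer by layer. There are five layers, and each $\ell_\nu^\pm$ involves at most one follower variable. The solution $z(\pi)$ is therefore continuous in $\pi$ and differs from the unperturbed point by $O(N^{-3})$ in each coordinate. In particular, it lies in $D$.

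The map $\pi\mapsto(s-\bar s)(z(\pi))$ sends the cube into itself, so it has a fixed point by Brouwer's theorem. The corresponding point $z_0$ is feasible by Lemma 2. Its objective value follows from (3.3). □

## 4. EXISTENCE OF LONG DESCENT PATHS

In this section we select a sign matrix for which descent cannot stop before $x_1$ has passed $1$. Reaching that value will take exponentially many steps.

Given $S$, we single out three *held slacks* for each pair $(j,l)$. They are the perturbed versions of

$$r_{jl}-S_{jl}t_{jl}+u_j+16,\qquad w_{jl}-r_{jl},\qquad w_{jl}+r_{jl}.$$

The prefix $d$ denotes a finite increment.

**Lemma 4.** *With probability at least $1-O(1/a)-o(1)$, condition (3.2) holds and there are a sign matrix $S$ and a matrix $W$ with the following properties. For every $du\in\mathbb R^k$, the increment $dz=W\,du$ has core part $du$, and*

1. *it leaves all held slacks unchanged;*
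2. *it changes each core slack by $dy_\nu-d\ell_\nu^\pm$, up to an error of at most $8^{-k}\|du\|_1$;*
3. *it changes the objective by $\theta(d\zeta_0/16+\sum_{i\ge1}d\zeta_i)$, up to an error of at most $8^{-k}\|du\|_1$.*

*Proof.* Condition on the noise in the tuning constraints, and assume that its norm is at most $5\sigma\sqrt N$.

For any $S$, keeping the held slacks constant is a square linear system for the tuning increments in terms of $du$. Without noise, its matrix consists of $3\times3$ diagonal blocks with uniformly bounded inverses. Its solution is then $dt_{jl}=S_{jl}du_j$ and $dr_{jl}=dw_{jl}=0$, that is, $dz=\overline W_Sdu$. With noise, the solution is $dz=W_Sdu$, where

$$\|W_S-\overline W_S\|=O(N^{-7/2})\sqrt{G+1}\le N^{-3}\sqrt G.$$

All the matrices $W_S$ are fixed by the conditioning.

Let $g_\nu^\pm$ be the random part of $\nabla s_\nu^\pm$. For a core slack, the error in statement 2 is $g_\nu^\pm\cdot W_Sdu$.

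For a variable $y_\nu=w_{jl}$ we have $w_{jl}=(\bar s_\nu^++\bar s_\nu^-)/2$, and both perturbed slacks are held. Hence $dw_{jl}=-\frac12(g_\nu^++g_\nu^-)\cdot dz$. The error in statement 3 is thus $g_0\cdot W_Sdu$, where

$$g_0=(c-\theta\nabla\Phi)-\frac\theta2\sum_{\nu\text{ in layer }5}(g_\nu^++g_\nu^-).$$

Conditionally, $g_0$ is Gaussian with covariance $\sigma^2I$. Its mean has norm at most $\theta\sqrt N\cdot5\sigma\sqrt N=5\sigma/N$.

For a full perturbation, apply Lemma 1 to $g_0$ and the $6L-4$ core vectors $g_\nu^\pm$. These are independent. For a vector perturbation all $g_\nu^\pm$ vanish, and we apply Lemma 1 to $g_0$ alone. Finally, (3.2) fails with probability $o(1)$. □

**Lemma 5.** *In the situation of Lemma 4, no point $z\in R$ with $x_1\le1$ and $\operatorname{sign}t_{jl}=S_{jl}$ for all $j,l$ is a local minimizer.*

*Proof.* Let $\tau>0$ be small. Let $\pi$ have one entry for each core slack, with $\|\pi\|_\infty\le\tau$. We define $du=du(\pi)$ recursively along the chain, starting from $dx_1=\tau$.

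For each of the variables $\zeta_0,\xi_i,\eta_i$, put

$$dy_\nu=\max_\pm\{d\ell_\nu^\pm-s_\nu^\pm(z)-\pi_\nu^\pm\}.\tag{4.1}$$

For $y_\nu=\zeta_i$ with $i\ge1$, determine $d\zeta_i$ and $dx_{i+1}$ from the two equations

$$d\zeta_i\mp(dx_{i+1}-d\eta_i)+\pi_\nu^\pm=0.\tag{4.2}$$

The smaller slack in each pair is zero, so (4.1) implies $|dy_\nu|\le\max_\pm|d\ell_\nu^\pm|+\tau$. From (4.2) we obtain

$$|d\zeta_i|\le\|\pi\|_\infty,\qquad|dx_{i+1}-d\eta_i|\le\|\pi\|_\infty.$$

Consequently $|dx_{i+1}|\le4|dx_i|+6\tau$, and $\|du\|_\infty\le4^L\tau$.

Map $\pi$ to the vector of errors in Lemma 4(2) for the increment $du(\pi)$. This map is continuous. Its values have maximum norm at most $\kappa\tau$, where

$$\kappa=k\,4^L8^{-k}\le k2^{-k}.$$

By Brouwer's theorem it has a fixed point $\pi$, and $\|\pi\|_\infty\le\kappa\tau$. Put $z'=z+W\,du(\pi)$.

By (4.1) and (4.2), the smaller slack of every core pair vanishes at $z'$. Both slacks of each $w_{jl}$ are unchanged. Since $S_{jl}t_{jl}\ge3$, the held slack of $r_{jl}$ is zero at $z$ and its other slack is positive. This remains true at $z'$ for small $\tau$. Also $z'\in D$ by Lemma 3, so $z'$ is feasible by Lemma 2.

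Since $x_1\le1$, the only active constraint of $\zeta_0$ is the one belonging to $2-x_1$. For small $\tau$, equation (4.1) therefore gives $d\zeta_0\le-\tau+\kappa\tau$. By Lemma 4(3),

$$c\cdot(z'-z)\le\theta\left(-\frac1{16}+L\kappa\right)\tau+\kappa\tau.$$

This is negative, because $\kappa$ is exponentially small in $k$ and $1/\theta$ is polynomial in $k$. As $z'\to z$ for $\tau\to0$, the point $z$ is not a local minimizer. □

We can now prove the main result.

**Theorem 1.** *For every $\delta>0$ there is a constant $c_\delta>0$ with the following property. For infinitely many $N$ there is a linear bilevel program with $N$ lower level constraints, no upper level constraints, fewer than $N$ variables, and data in $[-16,16]$, such that the following holds for each $\sigma\in(0,N^{-4}]$.*

*After a full perturbation, in which $C$ is either perturbed or kept zero, there is with probability at least $1-\delta$ a feasible point $z_0$ such that*

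1. *the connected component $\Gamma$ of $\{z\in\mathcal F:\ c\cdot z\le c\cdot z_0+N^{-2}/4\}$ containing $z_0$ is compact;*
2. *every polygonal path in $\Gamma$ from $z_0$ to a local minimizer has at least $2^{c_\delta N^{1/3}}$ segments.*

*For vector perturbations, the same statement holds for another family of programs with the bound $2^{c_\delta\sqrt N}$.*

*Proof.* Choose $a$ so large that the event of Lemma 4 has probability at least $1-\delta$ for all large $L$. On this event, take $S$ from Lemma 4 and the corresponding point $z_0$ from Lemma 3.

The objective is at most $0.6\,\theta$ on $\Gamma$. By Lemma 3(1), the set $\Gamma$ cannot meet the boundary of $D$. It is therefore a closed subset of $R$, and is compact. The variables $t_{jl}$ do not vanish on $R$, so their signs equal $S_{jl}$ throughout $\Gamma$. By Lemma 5, every local minimizer in $\Gamma$ has $x_1>1$.

Consider a path in $\Gamma$ from $z_0$ to such a point. A *crossing* of a coordinate is a time interval in which it passes from a value at most $-1$ to a value at least $1$, or conversely. The coordinate $x_1$ makes a crossing.

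During a crossing of $x_i$, the value $\varphi(x_i)$ equals $-2$ at both ends. It equals $2$ at a time when $x_i=0$. Since $|x_{i+1}-\varphi(x_i)|\le1$, the coordinate $x_{i+1}$ makes an upward and then a downward crossing within this interval.

By induction, $x_L$ makes $2^{L-1}$ successive crossings in alternating directions. A coordinate is monotone on each line segment, so a polygonal path has at least $2^{L-1}$ segments. The two bounds follow from $N=\Theta(aL^3)$ and $N=\Theta(aL^2)$, respectively. □

**Remark 1.** The set $\Gamma$ does contain a local minimizer, namely a minimizer of the objective over $\Gamma$. Theorem 1 applies to every method whose consecutive iterates lie in a common piece. The method may choose the piece with unlimited computation, solve the linear program on it exactly, and even rise by $N^{-2}/4$ above its initial value.

**Remark 2.** The proof uses only $\|C\|\le N^{-3}$. We may therefore take the unperturbed $y$-block of $C$ to be $\frac12N^{-3}I$. The perturbed variational inequality is then strongly monotone with probability $1-o(1)$. By Lemma 2, the theorem also holds for the linear program with complementarity constraints $0\le s_\nu^+\perp s_\nu^-\ge0$.

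**The simplex method.** Spielman and Teng [15] proved a polynomial smoothed bound for a shadow vertex method and asked about other pivot rules. For a linear program in inequality form, *Bland's rule* releases the active constraint of least index whose release improves the objective. Its exponential behavior on the Klee–Minty cube is classical [2], [11]. Lemma 1 shows that this behavior survives a full perturbation.

**Theorem 2.** *For every $\delta>0$ there are $c_\delta>0$ and linear programs with arbitrarily large numbers $N$ of inequalities and data in $[-1,1]$, such that the following holds. If all coefficients are perturbed with $0<\sigma\le N^{-4}$, then with probability at least $1-\delta$ there is a vertex from which Bland's rule makes at least $2^{c_\delta N^{1/3}}$ pivots.*

*Proof.* Put $h=2k+1$, $G=ahk$ and $u_0=0$. We minimize $-u_k$ subject to

$$\frac{u_{j-1}}3\le u_j\le1-\frac{u_{j-1}}3,\qquad-(u_j+1)\le t_{jl}\le u_j+1.$$

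The $2k$ cube constraints are listed first, in the order of $j$. Here $N=2k+2kG=\Theta(ak^3)$.

For a sign matrix $S$, consider the affine space on which the perturbed constraints $S_{jl}t_{jl}\le u_j+1$ are active. As in Lemma 4, it is parametrized by $u$, with a linear part $W_S$ satisfying the hypothesis of Lemma 1. Apply that lemma to the noise in the cube constraints and in the objective.

For $a$ and $k$ large, with probability at least $1-\delta$ we obtain the following on one of these affine spaces. The linear coefficients of the cube constraints and of the objective change by at most $8^{-k}$. Their constant terms change by $O(N^{-3})$.

Every basis matrix of the unperturbed cube has an inverse of norm at most $3/2$. At each cube vertex, every inactive constraint has slack at least $1/3$. This includes the opposite constraints on the $t_{jl}$. All $2^k$ vertices and their adjacencies therefore persist. The reduced costs of the cube constraints change by $O(k8^{-k})$.

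Label a vertex by $\epsilon\in\{0,1\}^k$, where $\epsilon_j=0$ means that the lower bound on $u_j$ is active. Without noise, releasing the $j$-th active constraint changes $u_k$ at the rate

$$(-1)^{\epsilon_j+\dots+\epsilon_k}\,3^{-(k-j)}.$$

The perturbation preserves all these signs.

Put $\chi_j=\epsilon_j+\dots+\epsilon_k \pmod 2$. Bland's rule selects the least $j$ with $\chi_j=0$, and the pivot flips $\chi_1,\dots,\chi_j$. This adds one to the binary number with digits $\chi_j$. From $\epsilon=0$, the rule thus makes at least $2^k-1$ pivots. □

## 5. AN UPPER BOUND FOR VERTEX DESCENT

In this section we bound the length of all monotone edge paths in a perturbed polyhedron. As in the analysis of the flip method [1], [6], we show that every sufficiently long stretch of a path makes progress. The argument applies to an arbitrary constraint matrix.

Let

$$Q=\{z\in\mathbb R^d:Hz\le b\},$$

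where $H$ is a fixed matrix with $N\ge3$ rows $H_j$ and $\|H\|\le M$. Let $b$ and $c$ be independent Gaussian vectors with arbitrary means and covariance $\sigma^2I$.

A *basis* is a set $I$ of $d$ rows for which $H_I$ is invertible. The distance between two bases is $|I'\setminus I|$. Let $E_I$ be the $d\times N$ matrix with $H_I^{-1}$ in the columns $I$ and zeros elsewhere. The basic solution is $E_Ib$.

A *pivot* replaces one element of $I$ by an index $j\notin I$, giving a basis $I'$. It satisfies

$$E_{I'}-E_I=e\mu^T,\tag{5.1}$$

where $e$ is column $j$ of $E_{I'}$, and $\mu^T$ is the $j$-th unit row minus $H_jE_I$. To verify (5.1), multiply both sides by $H_{I'}$.

The nonzero vectors $e$ and $\mu$ do not depend on $b$ or $c$. Almost surely, $c\cdot e\ne0$ and $\mu\cdot b\ne0$ for all pivots. In particular, every vertex has a unique basis and no edge has constant objective value. We put

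$$\hat e=\frac e{c\cdot e},\qquad\hat\mu=\frac\mu{\mu\cdot b}.$$

In this section the parameters are

$$k=\left\lceil\sqrt{N/\log N}\right\rceil,\qquad V=N^{4k},\qquad\Theta=\sigma^{-1}VN^2e^{3N/k}.$$

At most $V$ bases lie within distance $2k$ of a given basis. A sequence of vectors is *separated* if each vector has distance at least $\Theta$ from the span of its predecessors.

**Lemma 6.** *With probability at least $1-e^{-N}$, there is no basis $I_0$ with $k$ pivots, all starting within distance $2k$ of $I_0$, whose vectors $\hat e$ form a separated sequence or whose vectors $\hat\mu$ form a separated sequence.*

*Proof.* Fix $k$ pivots. Let $\rho_i$ be the distance of $e_i$ from the span of $e_1,\dots,e_{i-1}$. Separation of the vectors $\hat e_i$ requires $\rho_i>0$ and $|c\cdot e_i|\le\rho_i/\Theta$ for every $i$.

Given $c\cdot e_1,\dots,c\cdot e_{i-1}$, the variable $c\cdot e_i$ is Gaussian with standard deviation $\sigma\rho_i$. The probability of separation is therefore at most $(\sigma\Theta)^{-k}$. The same argument applies to the vectors $\hat\mu_i$, using $b$. A union bound gives the failure probability

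$$2\cdot2^N(VN^2)^k(\sigma\Theta)^{-k}\le e^{-N}.\qquad\square$$

**Theorem 3.** *With probability at least $1-e^{-N}$, the following holds simultaneously for all $\Delta>0$. Every edge path of $Q$ on which $c\cdot z$ decreases strictly, with total decrease at most $\Delta$, has at most*

$$\left(1+\frac{M\Delta}{\sigma^2}\right)\exp\left(O\big(\sqrt{N\log N}\big)\right)$$

*edges.*

*Proof.* Assume the conclusion of Lemma 6, and consider $V$ consecutive edges of such a path. They visit $V+1$ distinct bases $I_0,\dots,I_V$. Hence there is a first index $r$ for which $J=I_r\setminus I_0$ has $2k$ elements.

Put $X=E_{I_r}-E_{I_0}$. The columns $J$ of $H_JX$ form the identity matrix. The $2k$-th largest singular value of $X$ is therefore at least $1/M$.

By (5.1), pivot $i$ decreases the objective by $\Delta_i=-(c\cdot e_i)(\mu_i\cdot b)>0$. Consequently,

$$X=-\sum_{i=1}^r\Delta_i\,\hat e_i\hat\mu_i^T.$$

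Choose a separated sequence among the $\hat e_i$ that cannot be extended, and let $U$ be its span. By Lemma 6, $\dim U<k$, and every $\hat e_i$ is within distance $\Theta$ of $U$. Construct $U'$ from the $\hat\mu_i$ in the same way.

Let $\Pi,\Pi'$ be the orthogonal projections onto $U^\perp$ and $U'^\perp$. The matrix $X-\Pi X\Pi'$ has rank less than $2k$. By (A.3),

$$\frac1M\le\|\Pi X\Pi'\|\le\Theta^2\sum_{i=1}^r\Delta_i.$$

Thus every block of $V$ edges decreases the objective by at least $1/(M\Theta^2)$. The path has at most $V(1+M\Delta\Theta^2)$ edges, which is the asserted bound. □

For a linear bilevel program, $\mathcal F$ is a union of faces of $\{Az\le\alpha,\ Bz\le\beta\}$. A *vertex descent method* moves from a feasible vertex to a better one, either along a feasible edge or to the optimal vertex of a feasible face containing the current vertex. It stops only at a local minimizer or on detecting unboundedness.

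**Corollary 1.** *Consider linear bilevel programs, with or without upper level constraints, and full or vector perturbations that keep $C=0$. Assume that the data, $\sigma$ and $1/\sigma$ are polynomially bounded in $N$.*

*With probability $1-o(1)$, every run of a vertex descent method with polynomially bounded total decrease has at most $\exp(O(\sqrt{N\log N}))$ steps.*

*Conversely, for $\sigma=N^{-4}$ there are such programs on which, with probability at least $0.99$, every vertex descent method needs $2^{\Omega(\sqrt N)}$ steps from some vertex under vector perturbations. Under full perturbations the corresponding bound is $2^{\Omega(N^{1/3})}$. These runs have total decrease at most $1$.*

*Proof.* Condition on the constraint matrix. If the polyhedron has vertices, this matrix has at most $N$ columns, so its norm is polynomially bounded with probability $1-o(1)$. Each step to the optimal vertex of a face can be replaced by a decreasing edge path in that face. The first assertion now follows from Theorem 3.

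For the second, take $z_0$ from Theorem 1 and a feasible face containing it. The part of this face below the level $c\cdot z_0$ lies in the compact set $\Gamma$. The face therefore has an optimal vertex, which is joined to $z_0$ by one segment in $\Gamma$. Starting there reduces the bound of Theorem 1 by at most one. The bound on the decrease follows from the estimates in the proof of Lemma 3. □

**Conclusion.**
Random perturbation does not make descent for linear ECOPs polynomial from every starting point, even when all data are perturbed and the lower level is a linear program. For vertex descent in bilevel programs, under the bounds of Corollary 1, the logarithm of the worst-start number of steps is $N^{1/2+o(1)}$ for vector perturbations. For full perturbations it lies between $\Omega(N^{1/3})$ and $N^{1/2+o(1)}$, and we have not closed this gap. The upper bound is not proved for the general problem (1.1) with $C\ne0$.

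The bad starting points depend on the noise, and we do not give an efficient way to find them. Our lower bounds therefore do not cover a prescribed initialization, a particular phase one proced, or methods that jump between distant pieces. They show that a polynomial smoothed analysis of descent must use information about how the starting point was obtained.

## APPENDIX A

We use the following standard estimates.

**(A.1)** If $X$ is a sum of $G$ independent uniform signs, then

$$\mathbb P(|X|\ge s)\le2e^{-s^2/(2G)}\quad(s\ge0),\qquad\mathbb Ee^{sX^2}\le(1-2sG)^{-1/2}\quad(0\le2sG<1).$$

Both follow from $\mathbb Ee^{tX}\le e^{t^2G/2}$. For the second, integrate $t$ against a centered Gaussian of variance $2s$.

**(A.2)** A matrix with at most $N$ rows and columns and independent $\mathcal N(0,\sigma^2)$ entries has norm at most $\sigma(2\sqrt N+s)$ with probability at least $1-e^{-s^2/2}$ (see [5]).

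**(A.3)** If $X-Y$ has rank less than $r$, then the $r$-th largest singular value of $X$ is at most $\|Y\|$.
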